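# A short convergence proof for an asynchronous multistart algorithm when saddle points are nondegenerate

Claude

*Autonomous unpublished manuscript*

**Abstract** Larson and Wild state that their asynchronous multistart algorithm almost surely advances only finitely many local optimization runs and identifies every local minimum. Their assumptions are a smooth objective with finitely many interior minima, a convergent strictly descent local method, small tolerances, and fair selection of the points to evaluate. We give a short, self-contained proof of both conclusions under one additional hypothesis: the stationary points that are not local minima are nondegenerate. The proof combines one sampling estimate with the fact that the oldest run near a minimum is eventually safe from being killed. An additional hypothesis cannot be avoided, since we show by examples that each conclusion can fail under the original assumptions.

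**Keywords** Multistart · Asynchronous parallel algorithms · Multi-level single linkage · Almost sure convergence

**Mathematics Subject Classification** 65K05 · 90C26 · 90C30

## 1 Introduction

This paper concerns the task of locating all local minima of

$$
\underset{x\in\mathbb{R}^n}{\text{minimize}}\ f(x)\qquad\text{subject to: } x\in\mathscr{D}, \tag{1}
$$

where $\mathscr{D}$ is compact and $c$ workers evaluate $f$ asynchronously. The algorithm behind APOSMM, due to Larson and Wild [5], samples $\mathscr{D}$ uniformly and starts local optimization runs at points that have no better point nearby. The main result of [5] has two parts. Almost surely, only finitely many runs have a point evaluated beyond their starting point [5, Theorem 1], and every local minimum is identified [5, Theorem 2].

We do not prove this result exactly as printed, because both parts are false as printed. The difficulty lies at *saddles*, by which we mean stationary points that are not local minima. A saddle with a singular Hessian can launch infinitely many runs, even for a quartic polynomial on a cube. On a disconnected domain, with suitably delayed evaluations, such runs can keep a minimum from ever being identified.

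In Sect. 3 we prove both conclusions under the four assumptions of [5] and the hypothesis that saddles away from the boundary have nonsingular Hessians. The minima may be degenerate, and the evaluation times may be arbitrary finite numbers. We read convergence of a run as convergence of all the points it requests. We also use the fairness assumption of [5] for both parts. It is listed there only for the second part, but the first is false without it. The counterexamples are in Sect. 4 and play no role in the proof.

The proof has two steps. First, a sampling estimate confines all late runs to small sublevel sets around the minima. Second, the oldest run in such a set cannot be killed, and it kills every newcomer. This bounds the number of runs, and it identifies the minimum as soon as the set contains a run. No result about other multistart methods is invoked.

We use the notation of [5]. The set of local minima is $X^*$, and $\mathscr{B}(x,r)$ is the closed ball of radius $r$ about $x$. The points evaluated by iteration $k$ form the set $H_k=S_k\cup L_k$, where $S_k$ holds the samples and $L_k$ the points requested by runs. Requests waiting for a worker form the queue $Q_k$. Samples are taken in order from a stream $\xi_1,\xi_2,\dots$ of independent uniform points of $\mathscr{D}$. We write $\mathscr{D}_\mu$ for the points of $\mathscr{D}$ at distance at least $\mu$ from its boundary.

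## 2 Background

The starting rule comes from Multi-Level Single Linkage (MLSL) of Rinnooy Kan and Timmer [8,9]. They observed that nearly half of a small ball about a nonstationary point has lower function values, and they combined this with the Borel–Cantelli lemma [8, Theorem 8]. Their estimate applies away from the boundary and from all stationary points. Locatelli [6] relaxes assumptions of MLSL. Jaiswal and Larson [3] treat noisy objectives, and they also handle neighborhoods of all stationary points separately.

The proof in [5] follows its batch predecessor [4]. It compares the algorithm with MLSL outside neighborhoods of the minima, and it uses the killing of runs inside them. Saddles are not covered by this comparison. Identification is then argued by waiting for a fixed sample to start a run, which need not happen because better samples keep arriving.

Several of our ingredients are borrowed. The half-ball estimate is from [8], and the use of killing to count runs is from [5]. Starting a run from the best sample in a basin is an idea of MLSL [9]. Confining a descent method to a sublevel set is the classical capture argument [1]. Passing to geometrically growing sample sizes is standard for random geometric graphs [7]. We add the treatment of saddles and of pending evaluations, the argument with the oldest run, and the counterexamples.

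## 3 Algorithmic details and theory

We first restate the algorithm and then analyze it.

### 3.1 Algorithmic description

Define $r(s)$ by

$$
\operatorname{vol}\mathscr{B}(0,r(s))=5\operatorname{vol}(\mathscr{D})\,\frac{\log s}{s}, \tag{2}
$$

and let $r_k=r(|S_k|)$. The function $r(s)$ decreases to zero for $s\ge3$. An *$r_k$-descent path* is a finite sequence in $H_k$ with steps of length at most $r_k$ along which $f$ does not increase. Table 1 gives the starting conditions for tolerances $\mu,\nu>0$.

**Table 1** A sample $\hat x$ starts a run if it satisfies (S1)–(S5). A point $\hat x\in L_k$ does so if it satisfies (L1)–(L8).

| Label | Condition |
|---|---|
| (S1), (L1) | No point of $L_k\cap\mathscr{B}(\hat x,r_k)$ has a lower value than $\hat x$ |
| (S2), (L2) | No point of $S_k\cap\mathscr{B}(\hat x,r_k)$ has a lower value than $\hat x$ |
| (S3), (L3) | No run has been started at $\hat x$ |
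| (S4), (L4) | $\hat x\in\mathscr{D}_\mu$ |
| (S5), (L5) | Every known minimum is at distance at least $\nu$ from $\hat x$ |
| (L6), (L7) | $\hat x$ belongs to no active run and has not been ruled stationary |
| (L8) | An $r_k$-descent path leads to $\hat x$ from a sample satisfying (S2)–(S5) |

Each run maintains a *candidate* for the minimum, which is initially its starting point. A run is *active* until it completes or is killed.

**Algorithm 1** ([5]). Give each worker a stream point. Then repeat the following steps for $k=0,1,\dots$

1. *Receive.* Take a value from a worker, and update $H_k$ and $r_k$. If an active run requested the point, that run either completes, making its minimum known, or updates its candidate and puts its next request in $Q_k$.
2. *Start.* Start a run at each point that passes Table 1, and put its first request in $Q_k$.
3. *Kill.* Among active runs with candidates within $2\nu$ of each other, keep the oldest. Kill the others and discard their queued requests.
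4. *Assign.* Give the free worker a point of $Q_k$ or the next stream point.

Every evaluation takes finite time, and a request for a point of $H_k$ is answered from the history. Runs started in the same iteration may be ranked by age in any order. We use only two properties of the Kill step. A run is killed only if an older active run has a candidate within $2\nu$ of its own, and no two surviving candidates are within $2\nu$ of each other.

### 3.2 Convergence result

The first four assumptions are those of [5].

**Assumption 1** The domain $\mathscr{D}$ is compact and $f$ is twice continuously differentiable on it. The local minima are interior points, and the distances between them are bounded below by a positive constant.

In particular, $X^*$ is finite.

**Assumption 2** The local method reports its candidate at each iteration. Consecutive candidates are joined by a segment in $\mathscr{D}$ along which $f$ does not increase. If a run is allowed to proceed, then either it completes, with an evaluated local minimum as its last candidate, or its candidates and requests converge to a local minimum.

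**Assumption 3** For each $x^*\in X^*$, (A) a run with a candidate in $\mathscr{B}(x^*,3\nu)$ can complete at or converge to no point other than $x^*$, and (B) $\mathscr{B}(x^*,\nu)\subset\mathscr{D}_\mu$.

**Assumption 4** Almost surely there is a $K_0$ such that, over any $K_0$ consecutive iterations, the stream and each run waiting in $Q_k$ are selected with probability bounded away from zero, conditionally on the past.

The conditional Borel–Cantelli lemma [2] says that adapted events almost surely occur infinitely often when their conditional probabilities have infinite sum. Hence, almost surely, every stream point is evaluated and no active run waits forever. This is all that we need from Assumption 4.

The additional hypothesis is the following.

**Assumption 5** Every saddle in $\mathscr{D}_\mu$ has a nonsingular Hessian.

Let $\theta(x,r)$ be the fraction of the volume of $\mathscr{B}(x,r)$ on which $f<f(x)$.

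**Lemma 1** *Let Assumption 1 hold. Let $\mathscr{K}$ be a compact subset of the interior of $\mathscr{D}$ that contains no local minimum and no saddle with a singular Hessian. There is a $\gamma>0$ such that, for small $r$, we have $\theta(x,r)\ge\gamma$ on $\mathscr{K}$, and $\theta(x,r)\ge0.45$ on $\mathscr{K}$ outside a set of volume $O(r^n)$.*

*Proof* By Taylor's theorem there is an $M$ such that, for small $r$,

$$
f(x+h)\le f(x)+\nabla f(x)^Th+Mr^2\qquad(x\in\mathscr{K},\ \|h\|\le r).
$$

If $\|\nabla f(x)\|\ge\lambda r$, then $f(x+h)<f(x)$ whenever the component of $h$ along $\nabla f(x)$ is less than $-Mr/\lambda$. Fix $\lambda$ so large that these $h$ fill at least $45\%$ of the ball.

The stationary points in $\mathscr{K}$ are nondegenerate. They are therefore finite in number, and each $x\in\mathscr{K}$ with $\|\nabla f(x)\|<\lambda r$ lies within $O(r)$ of one of them, say $z$. This gives the volume bound.

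Since $z$ is not a minimum, its Hessian has a negative eigenvalue. So, throughout a neighborhood of $z$, the function $f$ is strictly concave along every direction in some open symmetric cone. For $h$ in that cone, one of $f(x+h)$ and $f(x-h)$ is less than $f(x)$. Thus $\theta(x,r)$ is at least half the fraction of the ball occupied by the cone. □

**Lemma 2** *In the setting of Lemma 1, the following holds almost surely. If infinitely many stream points are assigned, then for all large $k$ no point of $S_k\cap\mathscr{K}$ satisfies (S2).*

*Proof* Let $m$ be a large power of two, and let $r=r(2m)$. Call an index $i\le2m$ *bad* if $\xi_i\in\mathscr{K}$ and fewer than $c$ of $\xi_1,\dots,\xi_m$ lie in $\mathscr{B}(\xi_i,r)$ and have a lower value than $\xi_i$.

Given $\xi_i=x\in\mathscr{K}$, the number of such points is binomial with $m-1$ or $m$ trials. By (2), the success probability is $p=5\theta\log(2m)/(2m)$, where $\theta=\theta(x,r)$. So $i$ is bad with conditional probability at most

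$$
\sum_{j<c}(mp)^j(1-p)^{m-c}=O\big(m^{-5\theta/2}\log^c m\big),
$$

uniformly in $x$. By Lemma 1 and $r^n=O(\log m/m)$, the expected number of bad indices is

$$
2m\cdot O\big((m^{-9/8}+r^nm^{-5\gamma/2})\log^cm\big)=O\big((m^{-1/8}+m^{-5\gamma/2})\log^{c+1}m\big).
$$

This is summable over powers of two. Almost surely, then, there is no bad index once $m$ is large.

Consider a late Start step at which $N$ stream points have been assigned, and take $m\le N<2m$. Then $S_k\subset\{\xi_1,\dots,\xi_{2m}\}$ and $r_k\ge r(2m)$. Each point of $S_k\cap\mathscr{K}$ therefore has $c$ better points within $r_k$ among $\xi_1,\dots,\xi_m$. At most $c-1$ of them are still being evaluated, so one belongs to $S_k$. □

The rest of the argument is deterministic. Distinct minima are at least $3\nu$ apart, by Assumption 3(A) applied to a run started at a minimum. Each minimum is strict, because a nearby point with the same value would be another local minimum.

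Fix $0<\delta<\nu/2$ such that each $x^*\in X^*$ is the unique minimizer of $f$ on $\mathscr{B}(x^*,2\delta)$. The *trap* of $x^*$ is

$$
\mathscr{U}=\{x\in\mathscr{B}(x^*,2\delta):f(x)<\beta\},\qquad\text{where }\ \beta=\min_{\delta\le\|y-x^*\|\le2\delta}f(y).
$$

It is an open neighborhood of $x^*$ contained in $\mathscr{B}(x^*,\delta)$. Different traps are thus more than $2\nu$ apart, and

$$
x\in\mathscr{U},\quad\|y-x\|\le\delta,\quad f(y)\le f(x)\quad\Longrightarrow\quad y\in\mathscr{U}. \tag{3}
$$

We say that a run is *in* a trap if its candidate is.

**Lemma 3** *Under Assumptions 1–5, there is almost surely an iteration $k_1$ after which every active run is in a trap. A run in a trap never leaves it.*

*Proof* For the second statement, cut each descent segment into pieces of length at most $\delta$ and apply (3).

For the first, let $\mathscr{K}$ be $\mathscr{D}_\mu$ with the traps removed. Lemma 2 applies by Assumption 5. For large $k$, it shows that every sample satisfying (S2) and (S4) lies in a trap. Once $r_k\le\delta$, so does every $r_k$-descent path from such a sample, by (3). In view of (L8), all late runs start in traps. Each of the finitely many earlier runs is killed, completes, or converges to a minimum and hence enters a trap. □

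We can now count the runs.

**Theorem 1** *Under Assumptions 1–5, almost surely only finitely many runs of Algorithm 1 have a point other than their starting point evaluated.*

*Proof* Call the trap $\mathscr{U}$ of $x^*$ *occupied* if it contains an active run at the beginning of some Kill step after $k_1$. In that case, let $\rho$ be the oldest active run in $\mathscr{U}$ at the first such step.

By Lemma 3, all older active runs are in other traps and stay there. So $\rho$ is never killed. While $\rho$ is active, every other run in $\mathscr{U}$ is killed at the first Kill step it meets. If $\rho$ completes, then it does so at $x^*$, and (S5) and (L5) forbid all further starts in $\mathscr{U}$.

Thus, after $k_1$, at most one run in each trap survives a Kill step. A run must survive a Kill step before any of its requests can be assigned. There are finitely many traps, and finitely many runs were started by iteration $k_1$. □

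The same run $\rho$ identifies the minimum.

**Theorem 2** *Under Assumptions 1–5, almost surely each $x^*\in X^*$ is either evaluated at some iteration or is the limit of exactly one run.*

*Proof* Suppose that $x^*$ is never evaluated, so that no run completes there. If its trap $\mathscr{U}$ is occupied, then $\rho$ converges to $x^*$, and it is the only run that remains in $\mathscr{U}$. It suffices to show that $\mathscr{U}$ is occupied.

Suppose that it is not. Each of the finitely many runs in Theorem 1 then stops or converges to another minimum. So only finitely many points requested by runs are ever evaluated in $\mathscr{B}(x^*,2\delta)$.

The least value of $f$ on $H_k\cap\mathscr{B}(x^*,2\delta)$ always exceeds $f(x^*)$. It tends to $f(x^*)$, because the samples are almost surely dense near $x^*$. Hence, at arbitrarily late iterations, it is lowered by a newly received sample $\xi$ with $f(\xi)<\beta$, that is, with $\xi\in\mathscr{U}$.

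Once $r_k\le\delta$, we have $\mathscr{B}(\xi,r_k)\subset\mathscr{B}(x^*,2\delta)$, so $\xi$ satisfies (S1) and (S2). It satisfies (S3) because it is new, and (S4) by Assumption 3(B). It satisfies (S5) because $x^*$ is not known and the other minima are more than $2\nu$ away. So $\xi$ starts a run in $\mathscr{U}$, a contradiction. □

## 4 Counterexamples

We show that neither theorem survives the removal of Assumption 5, and that Theorem 1 does not survive the removal of Assumption 4.

### 4.1 Infinitely many runs

Write points of $\mathbb{R}^3$ as $(t,u)$ with $u\in\mathbb{R}^2$. On $\mathscr{D}=[-3/2,3/2]^3$, let

$$
f(t,u)=g(t)+\|u\|^2,\qquad g(t)=6t^2-8t^3+3t^4,\qquad g'(t)=12t(1-t)^2 .
$$

The function $f$ decreases strictly along every segment toward the origin, which is therefore the only local minimum. The point $z=(1,0,0)$ is a degenerate saddle.

Let the local method step from $x$ to $x/2$ forever. Take $\nu=1/15$ and $\mu=\varepsilon=10^{-3}$. In the Assign step, choose uniformly among the points of $Q_k$ and the next stream point. Surviving candidates are $2\nu$ apart, so $|Q_k|$ is bounded at that step. Assumptions 1–4 all hold.

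**Proposition 1** *In this example with $c=1$, almost surely infinitely many runs have a point other than their starting point evaluated.*

*Proof* Let $r=r(m)$ and $\mathscr{T}_m=\{|t-1|\le r,\ \|u\|\le w\}$, where $w$ is chosen so that $\operatorname{vol}\mathscr{T}_m=\operatorname{vol}(\mathscr{D})/m$. By (2), $w^2=2r^2/(15\log m)$, so $r^3=o(w^2)$. Let $\mathscr{T}_m'$ be the dilation of $\mathscr{T}_m$ about $z$ by the factor 2.

Let $E_m$ be the event that at least one of $\xi_1,\dots,\xi_m$ lies in $\mathscr{T}_m$ and none lies in $\mathscr{T}'_m\setminus\mathscr{T}_m$. For large $m$,

$$
\Pr(E_m)=(1-7/m)^m-(1-8/m)^m\longrightarrow e^{-7}-e^{-8}>0 .
$$

So $E_m$ occurs infinitely often with positive probability. This event is invariant under finite permutations of the stream, and such events have probability 0 or 1 by the Hewitt–Savage law [2]. It therefore has probability 1.

Suppose that $E_m$ occurs with $m$ large, and let $\xi$ be the best sample in $\mathscr{T}_m$ when $|S_k|=m$. Then $f(\xi)\le g(1)+w^2+O(r^3)$. Any sample in $\mathscr{B}(\xi,r)\setminus\mathscr{T}_m$ has $|t-1|\le2r$ and hence $\|u\|>2w$. Its value is at least $g(1)+4w^2-O(r^3)$, so $\xi$ satisfies (S2). It satisfies (S1) because all points of $L_k$ have $t\le3/4$, and (S4) and (S5) are clear. Thus $\xi$ has started a run by then. As $\mathscr{T}_m$ shrinks to $z$, infinitely many runs start in $\mathscr{B}(z,\varepsilon)$.

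Call a run *safe* if its candidate lies in $\mathscr{B}(z,\varepsilon)$ and no older active run has a candidate with $t>3/4$. Every step lands in $\{t\le3/4\}$, which is more than $2\nu$ from $\mathscr{B}(z,\varepsilon)$. So a safe run cannot be killed before its first request is evaluated. That request is a new point, since almost surely no sample is a power-of-two multiple of another.

Apply Lemma 2 to $\mathscr{D}_\mu$ with the open $\varepsilon$-balls about the stationary points removed. All but finitely many of the runs that start in $\{t>3/4\}$ start in $\mathscr{B}(z,\varepsilon)$. The exceptions eventually step or are killed. From then on, whenever a run starts in $\mathscr{B}(z,\varepsilon)$, the oldest active run with $t>3/4$ is safe. This happens at arbitrarily late iterations, so infinitely many runs become safe. □

### 4.2 A minimum that is never identified

Keep the function, the method, the tolerances, and the selection rule, but use the domain

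$$
\mathscr{D}_1=\{0\le t\le3/2,\ \|u\|\le0.01\}\cup\mathscr{B}(0,0.07),
$$

whose minimum is $x^*=0$. Let $\mathscr{D}_2$ be a congruent copy with minimum $y^*=(0.22,0.05,-0.25)$ and saddle $z'=(0.22,0.05,0.75)$. Transport $f$ and the method to $\mathscr{D}_2$, and let $\mathscr{D}=\mathscr{D}_1\cup\mathscr{D}_2$. The pieces are disjoint, and each minimum is more than $3\nu=0.2$ from the other piece. Assumptions 1–4 hold.

In the coordinates of either piece, the other lies in $\{t\le3/4\}$. So the proof of Proposition 1 supplies infinitely many safe runs at each saddle, provided that samples return in stream order.

Up to an error of $\varepsilon$, a run from $\mathscr{B}(z,\varepsilon)$ reaches $b=(1/8,0,0)$ in three steps. A run from $\mathscr{B}(z',\varepsilon)$ visits $a=(0.22,0.05,0.25)$ and then $q=(0.22,0.05,0)$. We need three facts:

- The distances $\|b-x^*\|$ and $\|b-q\|$ are less than $2\nu-2\varepsilon$.
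- The points $a$ and $y^*$ are more than $0.2$ from $\mathscr{D}_1$.
- The points $a$ and $q$ are more than $0.2$ from $y^*$.

**Proposition 2** *In this example with $c=5$, there are finite evaluation times, depending on the history, for which with positive probability $x^*$ is never evaluated and no run converges to it.*

*Proof* Evaluations return in the order assigned, except that we temporarily *hold* those of at most four runs. Suppose that the three oldest active runs are $I,J,P$, in that order, with candidates within $\varepsilon$ of $y^*,a,b$. Proceed as follows.

1. Hold $J$ and $P$. Wait for a safe run $J'$ at $z'$ that is younger than $P$, and hold it. Then wait for a safe run $P'$ at $z$ that is younger than $J'$, and hold it.
2. Wait until $I,J,P,J'$ are the only active runs older than $P'$. Any other such run is younger than $P$ and is not held. Unless it is killed earlier, it approaches $x^*$ or $y^*$ and is killed by $P$ or $I$.
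3. Release $J$. Its step to $q$ kills $P$, whose evaluation we then release. Wait until $J$ approaches $y^*$ and is killed by $I$.
4. Let $J'$ take one step and hold it again. Then let $P'$ take three steps.

Each wait ends almost surely. By safety and the three facts above, none of the five named runs is killed except as described. At the end, $I,J',P'$ are in the configuration with which we began, so the procedure repeats forever.

With positive probability, $\xi_1,\xi_2,\xi_3$ lie within $\varepsilon$ of $y^*,z',z$, respectively. Here $\operatorname{vol}(\mathscr{D})<0.004$, so (2) gives $r_k<0.2$ for all $k$. These samples therefore start the first three runs $I,J',P'$, and step 4 produces the required configuration.

Every run in $\mathscr{D}_1$ is older than some $P'$, and so it is eventually killed. Every evaluated point of $\mathscr{D}_1$ has the form $2^{-j}\xi_i$, which is almost surely nonzero. □

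### 4.3 Starving a run

**Proposition 3** *Under Assumptions 1–3 and 5 alone, the conclusion of Theorem 1 can fail with positive probability.*

*Proof* Let $f=\|x\|^2$ on the unit disc of $\mathbb{R}^2$, with $\nu=\mu=1/10$ and $c=1$. Fix a unit vector $v$. The first step of the method goes from $x$ to $(x+\|x\|v)/2$, except that from $\mathscr{B}(v/2,1/10)$ it goes to $v/5$. Later steps halve the point. Each step from $x$ to $y$ satisfies $y^T(y-x)\le0$, so $f$ does not increase along it, and Assumptions 1–3 and 5 hold. Among runs started together, rank those with lower values as older.

With positive probability, the first run steps to $v/5$. Never select it again, but serve the stream and all other runs fairly. The first run then kills every run that enters $\mathscr{C}=\mathscr{B}(v/5,1/5)$, a disc with the origin on its boundary. Almost surely, each other run satisfies $x^Tv>0$ after one step, and so it enters $\mathscr{C}$ after finitely many steps unless it is killed sooner.

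Suppose that only finitely many runs have a request evaluated. Then the evaluation of requests eventually ceases. The directions of the samples are independent of their norms. So almost surely infinitely many samples with $\xi^Tv<0$ are closer to the origin than all earlier samples. A late one is better than every other point of $H_k$, and it starts a run outside $\mathscr{C}$.

At that moment, the second oldest active run is either this run or a survivor of the previous Kill step. In both cases it lies outside $\mathscr{C}$. It therefore survives until its request is evaluated, a contradiction. □

## 5 Discussion

Under Assumptions 1–5, both convergence properties of Algorithm 1 follow from one sampling estimate and the survival of the oldest run in each trap.

The proof also shows what remains true under Assumptions 1–4 alone. Let $\mathscr{K}$ be as in the proof of Lemma 3, and let $\mathscr{Z}$ be the compact set of degenerate saddles in $\mathscr{K}$. Lemma 2 applies to each set $\{x\in\mathscr{K}:\operatorname{dist}(x,\mathscr{Z})\ge1/j\}$, and Assumption 5 was used only to apply it to all of $\mathscr{K}$. Hence, almost surely, either the conclusions of both theorems hold, or some sequence of samples that satisfy (S2) at later and later iterations converges to a degenerate saddle. Launching runs at such saddles is thus the only way in which the result of [5], read with all four of its assumptions, can fail.

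The examples use simple artificial local methods, and they say nothing about the practical performance of APOSMM. We do not know whether identification can fail under Assumptions 1–4 when the domain is convex and there is a single worker.
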